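\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rnn}{\mathbb R_{\ge 0}}
\newcommand{\rankp}{\operatorname{rank}_{+}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\T}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\begin{document}

\title{Computational Limits of Positive Scattering\\ for Nonnegative Tensor Decompositions}
\author{Claude}
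\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positive scattering criterion of Wang and Yuan extends the
Lovitz--Petrov uniqueness condition by using the supports of nonnegative
factors. The Lovitz--Petrov condition can be verified efficiently, and a
decomposition satisfying it can be recovered efficiently. We show that the
extension loses both properties at every order $d\ge3$, and that no
strengthening of it can restore them. First, for a constant
$\varepsilon>0$, it is NP-hard to distinguish decompositions of length $R$
that satisfy the criterion from those whose tensor has nonnegative rank at
most $(1-\varepsilon)R$. Every sound criterion containing positive
scattering is therefore coNP-hard to verify. Under the exponential time
hypothesis it requires time $2^{R/\operatorname{polylog}R}$, nearly the
cost of enumerating all subsets. Second, unless $\mathrm{NP}=\mathrm{RP}$,
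no polynomial-time algorithm finds the decomposition, or even its length,
from a tensor that is promised to satisfy the criterion. Both results come
from one construction, which turns exact covers into decompositions of a
fixed tensor and stable exact covers into decompositions satisfying the
criterion. For matrices both problems are tractable, so order three is the
exact boundary.
\end{abstract}

\section{Introduction}\label{sec:intro}

An identifiability criterion guarantees that a tensor determines its
rank-one components. Using such a guarantee involves two computational
tasks. In \emph{verification}, a decomposition is given and one must decide
whether the criterion applies. In \emph{recovery}, only the tensor is given
and one must find the components that the criterion declares unique.

For real decompositions, both tasks are now understood in the classical
range. The condition of \citet{Kruskal} is NP-hard to verify, but it
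implies the more general condition of \citet{LP}. \citet{Sivan} observed
that the latter can be verified in polynomial time by submodular
minimization, and gave a randomized polynomial-time recovery algorithm
under it in the algebraic model over $\R$. Thus hardness of one criterion
need not be a real obstacle: a more general criterion may be easier to
check.

For nonnegative decompositions, \citet{WYa} add a positive scattering term
$\tau(S)$ to the Lovitz--Petrov dimension budget $\beta(S)$. They prove
that a decomposition is minimal and unique if
\[
\beta(S)+\tau(S)\ge2|S|-1
\]
for all sets $S$ of at least two components. Each inequality can be tested
in polynomial time at fixed order, but there are exponentially many, and
the first open direction in their paper is to avoid this enumeration. In
subsequent work, \citet{WYb} decide minimality and uniqueness for every
supplied decomposition, in time $G(R)B^{O(R^2)}$ for $R$ terms, $B$ input
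bits and a computable function $G$. On the negative side, tensor rank is
hard to compute and to approximate \citep{Hastad,Swernofsky}, and
nonnegative rank is hard to compute \citep{Vavasis}. These hardness results
do not assume the scattering condition. They leave open whether it, like
Kruskal's condition, lies inside a tractable criterion.

This paper shows that it does not. Already at order three, it is NP-hard to
tell a decomposition satisfying the condition from one that can be
shortened by a constant fraction. The lower bound therefore applies to
every sound criterion that contains positive scattering, however it is
formulated. Our reduction uses a quasi-linear number of terms, so under the
exponential time hypothesis the $2^R$ enumeration is optimal up to
polylogarithmic factors in the exponent. We also show that recovery is
intractable when the condition is promised to hold. The tensor then
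determines its components, but unless $\mathrm{NP}=\mathrm{RP}$ no
efficient algorithm can even count them.

The key structural result is Theorem~\ref{thm:stable}. To a set system we
attach a tensor that has one nonnegative decomposition for each exact
cover. If the cover is optimal with a margin, its decomposition satisfies
all the scattering inequalities. Certain terms represent the elements of
the chosen sets, and their supports can be connected to the rest only
through unchosen sets containing the same elements. Connectivity thereby
becomes a covering constraint, and the dimension budget counts the sets
used.

Several ingredients are borrowed. Our basic exchange is a linear relation
along a rational normal curve, the device behind the sharpness examples of
\citet{Derksen}; moment curves also supply nonnegative examples in
\citet{WYb}. What we add is a choice of coordinates with a prescribed
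pattern of signs and zeros. Our margin condition is a form of the stability
of \citet{BL}. Deriving hardness for stable instances from the isolation
theorem of \citet{VV} follows \citet{MMV} and \citet{BHW}. The encoding of
constraints by exact covers is standard \citep{Karp}.

Section~\ref{sec:main} fixes notation and states the results.
Section~\ref{sec:switch} constructs the exchange and the tensor, and
Section~\ref{sec:stable} verifies the scattering condition for stable
covers. Section~\ref{sec:proofs} contains the two reductions.
Section~\ref{sec:structure} treats decompositions near the Lovitz--Petrov
threshold and the matrix case.

\section{Problem Setup and Main Results}\label{sec:main}

A nonnegative decomposition of order $d$ and length $R$ is an expression
\[
\T=\sum_{r=1}^R a_r^{(1)}\otimes\cdots\otimes a_r^{(d)},
\qquad a_r^{(j)}\in\Rnn^{n_j}\setminus\{0\}.
\]
The least possible length is $\rankp(\T)$. The decomposition is
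\emph{minimal} if $R=\rankp(\T)$, and \emph{unique} if every nonnegative
decomposition of $\T$ of length $R$ has the same multiset of terms. For a
set $S$ of terms, let $U_j(S)$ be the span of their mode-$j$ factors, and
put
\[
d_j(S)=\dim U_j(S),\qquad \beta(S)=\sum_{j=1}^d\bigl(d_j(S)-1\bigr).
\]

We recall the scattering term of \citet{WYa}. Let $W\subseteq\R^n$ be
spanned by its nonnegative vectors. The \emph{signature} of a nonzero
$x\in W\cap\Rnn^n$ is the set of facets of this cone that do not contain
$x$. Consider tuples $(W_1,\dots,W_d)$ of such spaces in which $W_j$
contains $U_j(S)$ and vanishes on every coordinate on which $U_j(S)$
vanishes. The \emph{bridge graph} of the tuple joins two terms of $S$ if
their factors have disjoint signatures in at most one mode. Then $\tau(S)$
is the minimum of $\sum_j(\dim W_j-d_j(S))$ over tuples with a connected
bridge graph, and is $+\infty$ if there is none. Theorem~1 of \citet{WYa}
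states that
\begin{equation}
\beta(S)+\tau(S)\ge2|S|-2\qquad\text{whenever }|S|\ge2
\tag{M}\label{eq:M}
\end{equation}
implies minimality, and that
\begin{equation}
\beta(S)+\tau(S)\ge2|S|-1\qquad\text{whenever }|S|\ge2
\tag{U}\label{eq:U}
\end{equation}
implies minimality and uniqueness. The Lovitz--Petrov condition is
\eqref{eq:U} without $\tau$.

Throughout, $d$ is fixed, inputs are rational, and time is measured in bit
operations. Randomized algorithms must succeed with probability at least
$2/3$.

\begin{theorem}[Hardness of verification]\label{thm:verify}
There are constants $\varepsilon,c>0$ with the following property. For
every $d\ge3$, a deterministic polynomial-time algorithm maps a 3-CNF
formula $\varphi$ with $N$ clauses to a nonnegative decomposition of order
$d$ and length $R=O(N\log^cN)$ such that:
\begin{enumerate}[(i)]
\item if $\varphi$ is unsatisfiable, the decomposition satisfies
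\eqref{eq:U};
\item if $\varphi$ is satisfiable, its tensor has nonnegative rank at most
$(1-\varepsilon)R$.
\end{enumerate}
All factor entries belong to a fixed finite set of rational numbers.
\end{theorem}

Call a class of decompositions a \emph{sound extension} of \eqref{eq:U} if
it contains all decompositions satisfying \eqref{eq:U} and only minimal
ones. Examples are \eqref{eq:U}, \eqref{eq:M}, and the reshaped criteria of
\citet[Corollary~1]{WYa}. So is any valid uniqueness criterion that
generalizes \eqref{eq:U}, since splitting terms of a shorter decomposition
contradicts uniqueness.

\begin{corollary}[No tractable extension]\label{cor:extension}
Let $d\ge3$. Membership in any sound extension of \eqref{eq:U} is
coNP-hard. Under the exponential time hypothesis, it cannot be decided in
time $2^{R/(\log R)^{c+1}}$ times a polynomial in the input length.
Conditions \eqref{eq:M} and \eqref{eq:U} are coNP-complete, and are
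decidable in time $2^R$ times such a polynomial.
\end{corollary}

In the second result the condition is a promise and need not be checked.

\begin{theorem}[Hardness of recovery]\label{thm:recover}
Let $d\ge3$, and consider as input the entries of a rational tensor $\T$ of
order $d$ that has a decomposition satisfying \eqref{eq:U}. Unless
$\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm can
\begin{enumerate}[(i)]
\item compute the length $R=\rankp(\T)$ of this decomposition, or
\item find the supports of its terms, even when $R$ is also given.
\end{enumerate}
This remains true if the factor entries are promised to lie in a fixed
finite set of rational numbers.
\end{theorem}

The following table places these results next to the known algorithms.
\begin{center}\small
\begin{tabular}{lll}
\toprule
Criterion & Verifying it or an extension & Recovery\\
\midrule
Kruskal, Lovitz--Petrov & polynomial & polynomial (algebraic model)\\
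\eqref{eq:U} with $d=2$ & polynomial & polynomial\\
\eqref{eq:U} with $d\ge3$ & coNP-hard & hard unless $\mathrm{NP}=\mathrm{RP}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Positive Exchanges and Exact Covers}\label{sec:switch}

This section builds the tensor used in both reductions. We start from an
identity between four and five nonnegative rank-one tensors. Copies of this
identity then serve as switches that record which sets belong to a cover.

\subsection{An Exchange with Prescribed Zeros}

Define vectors of polynomials in $k$ by
\[
f^{(1)}=
\begin{pmatrix}
k(k-4)(k-5)/12\\
(k-1)(k-4)(k-5)/10\\
(k-1)(k-4)(k-6)\\
(k-1)(k-5)(k-6)
\end{pmatrix},
\qquad
f^{(3)}=
\begin{pmatrix}
(k-2)(k-7)(k-8)/8\\
(k-1)(k-7)(k-8)/10\\
(k-1)(k-6)(k-8)\\
(k-1)(k-6)(k-7)
\end{pmatrix},
\]
and $f^{(2)}=\bigl((k-2)/4,\ (k-3)/3\bigr)^\top$. For $k=0,\dots,8$, take
entrywise absolute values and put
\[
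u(k)=|f^{(1)}(k)|,\qquad v(k)=|f^{(2)}(k)|,\qquad w(k)=|f^{(3)}(k)|,
\]
\[
Q_k=\binom8k\,u(k)\otimes v(k)\otimes w(k).
\]

\begin{lemma}[Nine-term exchange]\label{lem:exchange}
\leavevmode
\begin{enumerate}[(i)]
\item $Q_0+Q_1+Q_2+Q_3=Q_4+Q_5+Q_6+Q_7+Q_8$.
\item Any four of the $u(k)$ are linearly independent, as are any two of
the $v(k)$ and any four of the $w(k)$.
\item We have $u(6)=w(6)=(1,1,0,0)$, $v(6)=(1,1)$, $u(1)=(1,0,0,0)$ and
$w(1)=(21/4,0,0,0)$.
\item The first two coordinates of $u(4)$, $u(5)$, $w(7)$ and $w(8)$
vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (i).}
Each entry of $f^{(1)}$ has a positive leading coefficient, and its three
roots can be assigned to the intervals $[0,1]$, $[4,5]$, $[5,6]$, one to
each. At an integer $k$ it therefore vanishes or has the sign of
$(k-\frac12)(k-\frac92)(k-\frac{11}2)$. The same holds for $f^{(2)}$ with
$k-\frac52$, and for $f^{(3)}$ with
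$(k-\frac32)(k-\frac{13}2)(k-\frac{15}2)$. These seven linear factors use
all of $\frac12,\frac32,\dots,\frac{15}2$ except $\frac72$. Their product
thus has sign $(-1)^k\operatorname{sgn}(k-\frac72)$ for $0\le k\le8$, and
\[
\sum_{k=0}^8\operatorname{sgn}\bigl(k-\tfrac72\bigr)Q_k
=\sum_{k=0}^8(-1)^k\binom8k f^{(1)}(k)\otimes f^{(2)}(k)\otimes f^{(3)}(k).
\]
Each entry on the right is the eighth difference of a polynomial of degree
seven, and hence is zero.

\emph{Part (ii).}
The last three entries of $f^{(1)}$ are, up to scalars, $k-1$ times the
Lagrange basis for the nodes $4,5,6$. The first entry does not vanish at
$1$. So the entries form a basis of the polynomials of degree at most
three. The same argument applies to $f^{(3)}$ with nodes $6,7,8$, and the
entries of $f^{(2)}$ form a basis in degree at most one. The claim follows
from the Vandermonde determinant, because taking absolute values changes
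each vector only by a global sign.

Parts (iii) and (iv) follow by substitution.
\end{proof}

\subsection{The Tensor of a Set System}

Let $\cF$ be a finite indexed family of nonempty sets with union $\Omega$.
A subfamily is a \emph{cover} if its union is $\Omega$, and an \emph{exact
cover} if it partitions $\Omega$. Fix an integer $L\ge2$ and put
$\cK=\cF\times\mathbb Z_L$. We call $\alpha=(H,\ell)\in\cK$ the
\emph{switch} of the set $H$ in \emph{layer} $\ell$, and write
$\alpha^+=(H,\ell+1)$. Adjoin a dummy symbol to obtain
$\cK_*=\cK\cup\{*\}$ and $\cF_*=\cF\cup\{*\}$. The three modes have the
following standard bases.
\begin{center}
\begin{tabular}{ll}
Mode 1: & $e_{i,\gamma}$ $(i\in\Omega,\ \gamma\in\cK_*)$; \quad
$e_{\alpha}^{3},e_{\alpha}^{4}$ $(\alpha\in\cK)$.\\
Mode 2: & $e_\gamma$ $(\gamma\in\cK_*)$; \quad
$e_{i,\alpha}$ $(i\in\Omega,\ \alpha\in\cK)$.\\
Mode 3: & $e_\gamma$ $(\gamma\in\cF_*\times\mathbb Z_L)$; \quad
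$e_{\alpha}^{3},e_{\alpha}^{4},e'_\alpha$ $(\alpha\in\cK)$.
\end{tabular}
\end{center}
In modes 1, 2 and 3 respectively, define
\[
a_H=\sum_{i\in H}\sum_{\gamma\in\cK_*}e_{i,\gamma},\qquad
b=\sum_{\gamma\in\cK_*}e_\gamma,\qquad
c_\alpha=\sum_{H'\in\cF_*}e_{(H',\ell)}+\sum_{\gamma\in\cK}e'_\gamma
+e'_\alpha-e'_{\alpha^+}.
\]
The first formula also defines $a_\Omega$. The sum
$\bar c=\sum_\ell c_{(H,\ell)}$ does not depend on $H$, because the last
two terms telescope.

For $\alpha=(H,\ell)$ put $\bar a_\alpha=\sum_{i\in H}e_{i,\alpha}$ in mode
1, and define linear maps into the three modes by
\begin{align*}
A_\alpha x&=x_1\bar a_\alpha+x_2(a_H-\bar a_\alpha)+x_3e_\alpha^3+x_4e_\alpha^4,\\
B_\alpha x&=x_1e_\alpha+x_2(b-e_\alpha),\\
C_\alpha x&=x_1e_\alpha+x_2(c_\alpha-e_\alpha)+x_3e_\alpha^3+x_4e_\alpha^4.
\end{align*}
The columns of each map are nonzero, nonnegative and disjointly supported.
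Hence the maps are injective and preserve nonnegativity. Let
$Q_{\alpha,k}=(A_\alpha\otimes B_\alpha\otimes C_\alpha)Q_k$. By
Lemma~\ref{lem:exchange}(iii), with $y_\alpha=42B_\alpha v(1)$,
\begin{equation}
Q_{\alpha,6}=28\,a_H\otimes b\otimes c_\alpha,\qquad
Q_{\alpha,1}=\sum_{i\in H}e_{i,\alpha}\otimes y_\alpha\otimes e_\alpha.
\label{eq:special}
\end{equation}

\begin{definition}[States of a switch]
Each of the two states of $\alpha=(H,\ell)$ consists of several \emph{core
terms} and one \emph{pin} for every $i\in H$:
\[
\begin{array}{lll}
\text{off:}& Q_{\alpha,k}\ \ (k=0,2,3), &
e_{i,\alpha}\otimes(e_{i,\alpha}+y_\alpha)\otimes e_\alpha\ \ (i\in H);\\[3pt]
\text{on:}& Q_{\alpha,k}\ \ (k=4,5,7,8), &
e_{i,\alpha}\otimes e_{i,\alpha}\otimes e_\alpha\ \ (i\in H).
\end{array}
\]
For an exact cover $\cX$, let $\cD(\cX)$ be the collection of terms in
which the switch $(H,\ell)$ is on if $H\in\cX$ and off otherwise.
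\end{definition}

Let $\T_{\rm off}$ be the sum of the off terms of all switches, and put
\[
\T(\cF,L)=\T_{\rm off}-28\,a_\Omega\otimes b\otimes\bar c,
\qquad R_0=L\sum_{H\in\cF}(|H|+3).
\]
This tensor has mode dimensions $O(R_0^2)$. Its entries can be computed in
time polynomial in $R_0$ without knowing any exact cover. The factor
entries of all the terms above lie in a finite set independent of $\cF$ and
$L$.

\begin{proposition}[Covers give decompositions]\label{prop:covers}
For every exact cover $\cX$, the collection $\cD(\cX)$ is a nonnegative
decomposition of $\T(\cF,L)$ of length $R_0+L|\cX|$.
\end{proposition}

\begin{proof}
By \eqref{eq:special}, the sum of the off pins of $\alpha$ exceeds the sum
of its on pins by $Q_{\alpha,1}$. By Lemma~\ref{lem:exchange}(i), turning
$\alpha$ on therefore subtracts $Q_{\alpha,6}$ from the total. It also
increases the number of terms by one. Finally,
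\[
\sum_{H\in\cX}\sum_{\ell}Q_{(H,\ell),6}
=28\sum_{H\in\cX}a_H\otimes b\otimes\bar c
=28\,a_\Omega\otimes b\otimes\bar c. \qedhere
\]
\end{proof}

\section{Stable Covers and Positive Scattering}\label{sec:stable}

Proposition~\ref{prop:covers} shows that $\cD(\cX)$ can be shortened
whenever a smaller exact cover exists. We now prove a partial converse: if
$\cX$ beats all other covers by a margin, then $\cD(\cX)$ satisfies
\eqref{eq:U}.

\begin{definition}[Stable cover]
An exact cover $\cX$ is \emph{$L$-stable} if
\[
|\cO|-|\cC|\ge|\cO|/L
\]
whenever $\cC\subseteq\cX$, $\cO\subseteq\cF\setminus\cX$ and
$\bigcup\cC\subseteq\bigcup\cO$.
\end{definition}

\begin{remark}\label{rem:unique}
If an exact cover $\cX$ is the only cover of minimum size, then it is
$L$-stable for every $L\ge|\cF|$. Indeed, $\cO=\varnothing$ forces
$\cC=\varnothing$. Otherwise $(\cX\setminus\cC)\cup\cO$ is a different
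cover, so $|\cO|-|\cC|\ge1\ge|\cO|/L$.
\end{remark}

\begin{theorem}[Stable covers satisfy the criterion]\label{thm:stable}
If $\cX$ is an $L$-stable exact cover, then $\cD(\cX)$ satisfies
\eqref{eq:U}.
\end{theorem}

We first restrict the sets of terms with finite scattering, and then
compute the dimension budget of an arbitrary set.

\subsection{Connectivity as a Covering Constraint}

The \emph{support graph} of a set $S$ of terms joins two terms if their
factors have disjoint supports in at most one mode. The only properties of
$\tau$ that we need are the following, both implicit in \citet{WYa}.

\begin{lemma}[Lower bounds on scattering]\label{lem:tau}
Let $|S|\ge2$.
\begin{enumerate}[(i)]
\item If the support graph of $S$ is disconnected, then $\tau(S)=+\infty$.
\item Suppose that, in each of two modes, every factor from $S$ is positive
on a coordinate where all other factors from $S$ vanish. Then
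$\tau(S)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every facet of $W\cap\Rnn^n$ is cut out by a coordinate. Vectors with
intersecting signatures thus have intersecting supports, and every bridge
graph is a subgraph of the support graph. This proves (i).

In each mode $j$ named in (ii), the nonnegative vectors of $U_j(S)$ form
the simplicial cone generated by the factors. The signatures are then
distinct singletons. Hence the tuple $(U_j(S))_j$, which is the only one of
cost zero, has a bridge graph without edges.
\end{proof}

For the rest of the section, fix an exact cover $\cX$ and a set
$S\subseteq\cD(\cX)$ with $|S|\ge2$. Let $S_\alpha$ be the part of $S$ in
the switch $\alpha$. For each layer define
\begin{align*}
\cO_\ell&=\{H\notin\cX: S_{(H,\ell)}\ne\varnothing\},\\
\cC_\ell&=\{H\in\cX: S\text{ contains all on terms of }(H,\ell)\}.
\end{align*}

\begin{lemma}[Covering]\label{lem:covering}
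If the support graph of $S$ is connected, then
$\bigcup\cC_\ell\subseteq\bigcup\cO_\ell$ for every $\ell$.
\end{lemma}

\begin{proof}
Let $i\in H\in\cC_\ell$ and $\alpha=(H,\ell)$. The on pin
$e_{i,\alpha}\otimes e_{i,\alpha}\otimes e_\alpha$ has a neighbor in $S$,
say in the switch $(H',\ell')$. No other term of $\cD(\cX)$ uses the mode-2
coordinate $(i,\alpha)$. The neighbor must therefore be positive at both
the mode-1 coordinate $(i,\alpha)$ and the mode-3 coordinate $\alpha$. The
first requirement gives $i\in H'$, and the second gives $\ell'=\ell$.

The neighbor cannot belong to $\alpha$. The other pins of $\alpha$ vanish
at $(i,\alpha)$ in mode 1. By Lemma~\ref{lem:exchange}(iv), so do
$Q_{\alpha,4}$ and $Q_{\alpha,5}$, while $Q_{\alpha,7}$ and $Q_{\alpha,8}$
vanish at $\alpha$ in mode 3. Thus $H'\ne H$. Since $\cX$ is exact and
$i\in H\cap H'$, we get $H'\notin\cX$, and so $H'\in\cO_\ell$.
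\end{proof}

\subsection{The Dimension Formula}

Put
\[
\Delta(S)=d_1(S)+d_2(S)+d_3(S)-2|S|,
\]
so that $\beta(S)\ge2|S|-1$ is equivalent to $\Delta(S)\ge2$. For
$\alpha=(H,\ell)$, let $g_\alpha$ and $p_\alpha$ be the numbers of core
terms and pins in $S_\alpha$. Let $\psi_\alpha,\chi_\alpha\in\{0,1\}$ be
the indicators of $p_\alpha>0$ and $p_\alpha=|H|$, respectively. Set
$\delta_\alpha=0$ if $S_\alpha$ is empty, and otherwise
\begin{equation}
\delta_\alpha=
\begin{cases}
1,&g_\alpha=0,\\
1+\psi_\alpha,&g_\alpha\in\{1,2\},\\
1+\psi_\alpha-\chi_\alpha,&g_\alpha=3,\\
-\chi_\alpha,&g_\alpha=4.
\end{cases}
\label{eq:delta}
\end{equation}
Since $\chi_\alpha\le\psi_\alpha$, a nonempty part has $\delta_\alpha\ge1$
unless $g_\alpha=4$. That case occurs only for switches that are on. The
interaction between switches is recorded by
\begin{align*}
\rho_1&=\dim\spann\{a_H: a_H\in U_1(S_{(H,\ell)})\text{ for some }\ell\},\\
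\rho_2&=1\text{ if }b\in U_2(S_\alpha)\text{ for some }\alpha,
\text{ and }\rho_2=0\text{ otherwise},\\
\cY&=\{H\in\cF: c_{(H,\ell)}\in U_3(S_{(H,\ell)})\text{ for every }\ell\}.
\end{align*}

\begin{lemma}[Dimension formula]\label{lem:dimension}
We have
\[
\Delta(S)=\sum_{\alpha\in\cK}\delta_\alpha+\rho_1+\rho_2-\max\{|\cY|-1,0\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Separating the switches.}
Suppose that $V_0\oplus\bigoplus_\alpha D_\alpha$ is a direct sum,
$0\ne z_\alpha\in V_0$, and $U_\alpha$ is a subspace of
$\R z_\alpha\oplus D_\alpha$. Then
\begin{equation}
\dim\sum_\alpha U_\alpha
=\sum_\alpha\bigl(\dim(U_\alpha+\R z_\alpha)-1\bigr)
+\dim\spann\{z_\alpha:z_\alpha\in U_\alpha\}.
\label{eq:glue}
\end{equation}
To see this, project $\sum_\alpha U_\alpha$ along $V_0$. The image is the
direct sum of the images of the $U_\alpha$. The kernel is the sum of the
spaces $U_\alpha\cap\R z_\alpha$.

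We apply \eqref{eq:glue} to $U_\alpha=U_j(S_\alpha)$, with
$V_0=\spann\{z_\alpha:\alpha\in\cK\}$ and the following choices.
\begin{center}
\begin{tabular}{ccl}
\toprule
$j$ & $z_\alpha$ & basis of $D_\alpha$\\
\midrule
1 & $a_H$ & $e_{i,\alpha}\ (i\in H),\ e_\alpha^3,\ e_\alpha^4$\\
2 & $b$ & $e_\alpha,\ e_{i,\alpha}\ (i\in H)$\\
3 & $c_\alpha$ & $e_\alpha,\ e_\alpha^3,\ e_\alpha^4$\\
\bottomrule
\end{tabular}
\end{center}
In each mode the $D_\alpha$ use disjoint sets of coordinates. A vector of
$V_0$ is determined by its coordinates involving $*$ together with, in mode
3, its primed coordinates. All $D_\alpha$ vanish on these coordinates, so
the sum is direct.

In modes 1 and 2, the last term of \eqref{eq:glue} is $\rho_1$ and
$\rho_2$, respectively. In mode 3, \eqref{eq:glue} says that $d_3(S)$ is
$\sum_\alpha d_3(S_\alpha)$ minus the dimension of the space of linear
relations among those $c_\alpha$ that lie in $U_3(S_\alpha)$. Suppose that
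$\sum_\alpha\lambda_\alpha c_\alpha=0$. The coordinate $(*,\ell)$ gives
$\sum_H\lambda_{(H,\ell)}=0$ for each $\ell$. The primed coordinates then
give $\lambda_{\alpha^+}=\lambda_\alpha$. Conversely, these conditions
imply the relation. So the relations are exactly the vectors
$\lambda_{(H,\ell)}=\lambda_H$ with $\sum_H\lambda_H=0$. Such a relation
involves only the permitted $c_\alpha$ precisely when $\lambda_H=0$ for
$H\notin\cY$. Hence
\[
d_3(S)=\sum_\alpha d_3(S_\alpha)-\max\{|\cY|-1,0\}.
\]

\medskip
\emph{Step 2: One switch.}
Fix $\alpha=(H,\ell)$ and drop the subscripts from $g,p,\psi,\chi$. No core
term has index $1$ or $6$.

In mode 1, the $p$ pin factors are independent. Their span meets the image
of $A_\alpha$ in the line through $\bar a_\alpha=A_\alpha u(1)$ if
$\chi=1$, and in zero otherwise. Also $a_H=A_\alpha u(6)$. In mode 2, the
pin factors are independent modulo the image of $B_\alpha$, and
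$b=B_\alpha v(6)$. In mode 3, every pin factor is proportional to
$C_\alpha w(1)$. Lemma~\ref{lem:exchange}(ii) now gives
\begin{align*}
\dim(U_1(S_\alpha)+\R a_H)-1&=\min\{g+\chi,3\}+p-\chi,\\
\dim(U_2(S_\alpha)+\R b)-1&=\min\{g,1\}+p,\\
d_3(S_\alpha)&=\min\{g+\psi,4\}.
\end{align*}
The sum of these three numbers minus $2(g+p)$ is $\delta_\alpha$. Summing
over $\alpha$ and using Step 1 proves the formula.
\end{proof}

\subsection{Verification of the Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Lemma~\ref{lem:tau}(i), we may assume that the support graph of $S$ is
connected. Let $\cG$ consist of the sets $H\in\cX$ with $g_{(H,\ell)}=4$
for some $\ell$. Let $n$ be the number of switches that are on and have
$S_\alpha\ne\varnothing$ and $g_\alpha\le3$. By \eqref{eq:delta},
Lemma~\ref{lem:covering} and stability,
\[
\sum_\alpha\delta_\alpha
\ge n+\sum_\ell\bigl(|\cO_\ell|-|\cC_\ell|\bigr)
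\ge n+\frac1L\sum_\ell|\cO_\ell|
\ge n+|\cY\setminus\cX|.
\]
The last step uses $\cY\setminus\cX\subseteq\cO_\ell$ for every $\ell$. The
members of $\cG$ are disjoint, and each has $a_H\in U_1(S_{(H,\ell)})$ for
some $\ell$. Thus $\rho_1\ge|\cG|$. Every member of $\cY\cap\cX$ either
lies in $\cG$ or has a switch counted by $n$, so
$n+|\cG|\ge|\cY\cap\cX|$. Together these bounds give
\begin{equation}
\sum_\alpha\delta_\alpha+\rho_1\ge\max\{|\cY|,|\cG|\}.
\label{eq:balance}
\end{equation}

\emph{Case 1: $\cY$ or $\cG$ is nonempty.}
Then some switch has $g_\alpha\ge3$. For $\cG$ this is clear. For $\cY$,
note that $c_\alpha=C_\alpha w(6)$ lies in $U_3(S_\alpha)$ only if
$g_\alpha+\psi_\alpha\ge4$. The mode-2 factors of any two core terms of
$\alpha$ span the image of $B_\alpha$, so $\rho_2=1$. By
Lemma~\ref{lem:dimension} and \eqref{eq:balance},
\[
\Delta(S)\ge\max\{|\cY|,1\}+1-\max\{|\cY|-1,0\}=2.
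\]

\emph{Case 2: $\cY=\cG=\varnothing$.}
Now $\Delta(S)\ge\sum_\alpha\delta_\alpha+\rho_2$, and every nonempty part
has $\delta_\alpha\ge1$. If $S$ meets two switches, then $\Delta(S)\ge2$.
Suppose that $S=S_\alpha$. If $g_\alpha\ge2$, then $\rho_2=1$. If
$g_\alpha=1$, then $S$ contains a pin and $\delta_\alpha=2$. In both cases
$\Delta(S)\ge2$. Finally, if $g_\alpha=0$, then $S$ consists of pins of one
switch. Here $d_1(S)=d_2(S)=|S|$ and $d_3(S)=1$, so $\beta(S)=2|S|-2$.
Lemma~\ref{lem:tau}(ii) applies in modes 1 and 2 with the coordinates
$(i,\alpha)$, and gives $\tau(S)\ge1$.

In every case $\beta(S)+\tau(S)\ge2|S|-1$.
\end{proof}

\begin{remark}[Role of the layers]
The tensor is independent of the cover because $\sum_\ell c_{(H,\ell)}$ is
independent of $H$. These relations cause the negative term in
Lemma~\ref{lem:dimension}. This loss is incurred once per set, whereas the
margin of a stable cover is gained once in each of the $L$ layers.
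\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

It remains to construct hard set systems with stable covers. We may assume
$d=3$. Indeed, appending a common nonzero nonnegative factor to every term
preserves the nonnegative rank, and it preserves \eqref{eq:U} by
\citet[Corollary~2]{WYa}.

\subsection{Covers from Constraint Graphs}\label{subsec:csp}

A \emph{constraint graph} consists of a multigraph $(V,E)$, an alphabet
$\Sigma$, and a relation $\Pi_e\subseteq\Sigma^2$ for each edge $e$, whose
ends we denote by $v_1(e)$ and $v_2(e)$. A \emph{solution} is a map
$\sigma:V\to\Sigma$ that satisfies all these relations. Adjoin a null label
$0\notin\Sigma$, and put $\Sigma_0=\Sigma\cup\{0\}$ and
$\Pi_e^0=\Pi_e\cup\{(0,0)\}$.

Given disjoint nonempty \emph{groups} $V_1,\dots,V_t\subseteq V$, define a
set system as follows. Its elements are the vertices, the edges, the
triples $(e,j,a)\in E\times\{1,2\}\times\Sigma_0$, and a copy $\hat v$ of
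each vertex that lies in a group. Its sets are
\begin{align*}
H_{v,a}&=\{v\}\cup\{(e,j,a'):v_j(e)=v,\ a'\ne a\}&&(v\in V,\ a\in\Sigma_0),\\
H_{e,a,a'}&=\{e,\ (e,1,a),\ (e,2,a')\}&&(e\in E,\ (a,a')\in\Pi_e^0),\\
\hat V_s&=\{\hat v:v\in V_s\}&&(1\le s\le t),
\end{align*}
where we also add $\hat v$ to $H_{v,a}$ if $a\ne0$ and $v$ lies in a group.
We call the sets $\hat V_s$ \emph{tolls}. We call vertices and edges
\emph{sites}, and say that $H_{v,a}$ lies at $v$ and $H_{e,a,a'}$ lies at
$e$. Let $m=|V|+|E|$ be the number of sites.

\begin{lemma}[Covers and labelings]\label{lem:csp}
\leavevmode
\begin{enumerate}[(i)]
\item The sets $H_{v,0}$, the sets $H_{e,0,0}$ and the tolls form an exact
cover $\cX_0$ of size $m+t$. The sets labeled according to a solution
$\sigma$ form an exact cover $\cX_\sigma$ of size $m$.
\item Every cover has a set at every site. If it has exactly one at each of
$v_1(e)$, $v_2(e)$ and $e$, then these are $H_{v_1(e),a}$, $H_{v_2(e),a'}$
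and $H_{e,a,a'}$ for some $(a,a')\in\Pi_e^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A site belongs only to the sets that lie at it. The triple $(e,j,a)$
belongs exactly to the sets at $v_j(e)$ with label different from $a$ and
to the sets at $e$ with $j$th label $a$. The element $\hat v$ belongs
exactly to its toll and to the non-null sets at $v$. Both parts follow from
these three facts.
\end{proof}

\subsection{Verification}

We use the quasi-linear PCP theorem of \citet{Dinur}, which builds on
\citet{BS}. The form below results from writing the PCP as a constraint
graph and applying the preprocessing lemma of \citet{Dinur}.

\begin{theorem}[Dinur]\label{thm:pcp}
There are a finite alphabet $\Sigma$, constants $c,h,\mu>0$ and $D\ge1$,
and a polynomial-time map from 3-CNF formulas $\varphi$ with $N$ clauses to
constraint graphs over $\Sigma$ with the following properties. The graph
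has $|V|=O(N\log^cN)$, each vertex lies on at most $D$ edges, and at least
$h\min\{|U|,|V\setminus U|\}$ edges leave each $U\subseteq V$. If $\varphi$
is satisfiable, there is a solution. Otherwise every map $V\to\Sigma$
violates at least $\mu|V|$ edges.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
\emph{Step 1: The reduction.}
Define the constants
\[
\lambda=\min\Bigl\{1,\frac\mu{2D}\Bigr\},\qquad
\eta=\min\Bigl\{h\lambda,\frac\mu2\Bigr\},\qquad
L=2\Bigl\lceil1+\frac{D(D+1)}\eta\Bigr\rceil.
\]
Apply Theorem~\ref{thm:pcp} to $\varphi$. If $|V|<L$, solve the instance
directly, and output two equal terms if it is satisfiable and a single term
otherwise. If $|V|\ge L$, choose $t=\lfloor|V|/L\rfloor$ disjoint groups of
size $L$, form the set system $\cF$ of Section~\ref{subsec:csp}, and output
$\cD(\cX_0)$. There are $O(|V|)$ sets, each of bounded size, so the length
is $R=O(|V|)$.

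Suppose that $\varphi$ is satisfiable, and let $\sigma$ be a solution. By
Proposition~\ref{prop:covers}, $\cD(\cX_\sigma)$ is a decomposition of the
same tensor with $Lt\ge|V|/2$ fewer terms. This proves (ii) for a constant
$\varepsilon\in(0,\frac12]$. From now on assume that $\varphi$ is
unsatisfiable. By Theorem~\ref{thm:stable}, it suffices to show that
$\cX_0$ is $L$-stable.

\medskip
\emph{Step 2: Partial labelings violate many edges.}
Let $\sigma:V\to\Sigma_0$ be non-null exactly on $U$. We claim that it
violates at least $\eta|U|$ of the relations $\Pi^0_e$. Every edge leaving
$U$ is violated. If $|V\setminus U|\ge\lambda|V|$, there are at least
$h\lambda|U|$ such edges. Otherwise, replace the null labels by arbitrary
labels from $\Sigma$. At least $\mu|V|$ edges are then violated, and at
most $D\lambda|V|\le\mu|V|/2$ of them meet $V\setminus U$. The others are
violated by $\sigma$, which proves the claim.

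\medskip
\emph{Step 3: Stability.}
Let $\cC\subseteq\cX_0$ and $\cO\subseteq\cF\setminus\cX_0$ satisfy
$\bigcup\cC\subseteq\bigcup\cO$. Let $\cC'$ be $\cC$ without its tolls, and
put $\xi=|\cO|-|\cC'|$. The cover $(\cX_0\setminus\cC)\cup\cO$ has $m+\xi$
sets at sites. Hence at most $\xi$ sites carry more than one set.

Let $U$ be the set of vertices at which $\cO$ has a set. Give each $v\in U$
the label of one such set, and give all other vertices the null label. By
Lemma~\ref{lem:csp}(ii), an edge can be violated only if it or one of its
ends carries more than one set. Step 2 therefore gives $\eta|U|\le D\xi$.

If $H_{v,0}\in\cC$, then $\cO$ covers $v$, so $v\in U$. If
$H_{e,0,0}\in\cC$, then $\cO$ covers $(e,1,0)$, so $v_1(e)\in U$. Thus
$|\cC'|\le(D+1)|U|$, and
\[
|\cO|=\xi+|\cC'|\le\Bigl(1+\frac{D(D+1)}\eta\Bigr)\xi\le\frac L2\,\xi.
\]
Finally, $\hat V_s\in\cC$ implies $V_s\subseteq U$. So $\cC$ contains at
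most $|U|/L\le|\cO|/L$ tolls, and
\[
|\cO|-|\cC|\ge\xi-\frac{|\cO|}L\ge\frac{|\cO|}L. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extension}]
A sound extension contains the output of Theorem~\ref{thm:verify} exactly
when $\varphi$ is unsatisfiable, so membership is coNP-hard. The stated
running time would decide satisfiability in time $2^{o(N)}$. By the
sparsification lemma, this contradicts the exponential time hypothesis
\citep{IPZ}. For fixed $d$, both $\beta(S)$ and $\tau(S)$ are computable in
polynomial time \citep[Algorithm~1]{WYa}. A violating set $S$ is therefore
a witness against \eqref{eq:M} or \eqref{eq:U}, and trying every $S$ gives
the upper bound.
\end{proof}

\subsection{Recovery}

Here no PCP is needed. We use the theorem of \citet{VV}: if a randomized
polynomial-time algorithm distinguishes unsatisfiable Boolean formulas from
those with exactly one satisfying assignment, then
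$\mathrm{NP}=\mathrm{RP}$.

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
Let $\varphi$ have at most one satisfying assignment. Convert it to 3-CNF
by introducing a variable for each gate. Then form the constraint graph $G$
whose vertices are the variables and the clauses. A clause is labeled by a
satisfying assignment to its variables, and the clause--variable edges
enforce consistency. Add edges with trivial relations to make $G$
connected. These steps preserve the number of solutions.

Take two disjoint copies of $G$, put all their vertices into a single
group, and let $\cF$ be the resulting set system, with $m$ sites and one
toll. Suppose that a cover has exactly one set at each site of one copy. By
Lemma~\ref{lem:csp}(ii) and connectedness, these sets describe either the
null labeling or a solution of $G$.

Assume that $\varphi$ is satisfiable. Every cover has size at least $m$. A
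cover of size $m$ has one set per site and omits the toll. To cover the
elements $\hat v$, it must describe the solution on both copies. So the
exact cover $\cX_\sigma$ obtained from that solution is the only minimum
cover.

Assume that $\varphi$ is unsatisfiable. A cover that omits the toll has a
non-null set at every vertex. It therefore has an extra set in each copy,
and size at least $m+2$. A cover that contains the toll has size at least
$m+1$, with equality only for $\cX_0$. So $\cX_0$ is the only minimum
cover.

Put $L=|\cF|$ and compute $\T=\T(\cF,L)$ in polynomial time. By
Remark~\ref{rem:unique} and Theorem~\ref{thm:stable}, in both cases $\T$
has a decomposition satisfying \eqref{eq:U}. Consequently
\[
\rankp(\T)=
\begin{cases}
R_0+Lm,&\varphi\text{ satisfiable},\\
R_0+L(m+1),&\varphi\text{ unsatisfiable}.
\end{cases}
\]
An algorithm as in (i) distinguishes the two cases.

Given an algorithm as in (ii), run it within its time bound on $\T$ and
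$R=R_0+Lm$. Collect the sets $H$ for which the output contains the support
of an on pin of $(H,0)$. Accept if they form an exact cover of size $m$. If
$\varphi$ is satisfiable, a correct output yields $\cX_\sigma$, because an
on pin has a different support from every other on or off term. If
$\varphi$ is unsatisfiable, no cover of size $m$ exists. Either algorithm
thus gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}[Precision]
The nonzero entries of the terms in $\cD(\cX)$ are bounded below by an
absolute constant. Theorem~\ref{thm:recover}(ii) therefore also rules out
approximating the terms to a small constant entrywise error. The difficulty
is combinatorial, and is unrelated to the algebraic numbers of high degree
that minimal decompositions can require \citep[Theorem~1.2]{WYb}.
\end{remark}

\section{Structural Consequences}\label{sec:structure}

We close by comparing the hard instances with the two tractable regimes.
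First, hardness persists when scattering supplies only a vanishing part of
the budget, relative to the length.

\begin{corollary}[Near the Lovitz--Petrov threshold]
Fix $\theta>0$. The coNP-hardness in Corollary~\ref{cor:extension} and both
parts of Theorem~\ref{thm:recover} remain true for decompositions with
$\beta(S)\ge2|S|-1-R^\theta$ for all nonempty $S$.
\end{corollary}

\begin{proof}
The decompositions constructed above have length at most $2R_0$. Add $M$
diagonal terms on new coordinates, where $M$ is polynomial in $R_0$ and
$M^\theta\ge4R_0+1$. The new terms are isolated in the support graph, so
\eqref{eq:U} is preserved by Lemma~\ref{lem:tau}(i). Failure of minimality
is also preserved, and the reductions go through with all lengths increased
by $M$. A nonempty set with $s$ old and $s'$ new terms has
$\beta(S)\ge2s'-2$. Hence $2|S|-1-\beta(S)\le2s+1\le R^\theta$.
\end{proof}

Second, the restriction on the order is necessary.

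\begin{remark}[Matrices]
For $d=2$, condition \eqref{eq:U} is equivalent to separability of both
factor matrices \citep[Theorem~5]{WYa}, which can be read off their zero
patterns. Recovery is a case of separable nonnegative matrix factorization
and takes polynomial time \citep{AGKM}. The first factors generate the
extreme rays of the cone spanned by the columns, and the second factors
then solve a linear system.
\end{remark}

\section{Conclusion}

Positive scattering certifies decompositions beyond the reach of dimension
counting, and from order three onward this gain has an unavoidable
computational cost. Unless $\mathrm P=\mathrm{NP}$, every efficiently
verifiable sufficient condition must miss some decompositions satisfying
\eqref{eq:U}. Unless $\mathrm{NP}=\mathrm{RP}$, every efficient recovery
algorithm must fail on some of them as well. Both conclusions pass to any
stronger identifiability theorem.

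These are worst-case statements, and they do not address the random sparse
models in the experiments of \citet{WYa}. Two quantitative questions also
remain. We have not determined the largest $\varepsilon$ for which
Theorem~\ref{thm:verify} holds. Moreover, the recovery reduction uses a
number of terms quadratic in the size of the formula, so it does not show
that recovery, like verification, requires nearly exponential time in $R$.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2012)]{AGKM}
S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra.
Computing a nonnegative matrix factorization---provably.
In \emph{Proceedings of STOC}, 2012.

\bibitem[Balcan et~al.(2016)]{BHW}
M.-F.~Balcan, N.~Haghtalab, and C.~White.
$k$-center clustering under perturbation resilience.
In \emph{Proceedings of ICALP}, 2016.

\bibitem[Ben-Sasson and Sudan(2008)]{BS}
E.~Ben-Sasson and M.~Sudan.
Short PCPs with polylog query complexity.
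\emph{SIAM Journal on Computing}, 38(2):551--607, 2008.

\bibitem[Bilu and Linial(2012)]{BL}
Y.~Bilu and N.~Linial.
Are stable instances easy?
\emph{Combinatorics, Probability and Computing}, 21(5):643--660, 2012.

\bibitem[Derksen(2013)]{Derksen}
H.~Derksen.
Kruskal's uniqueness inequality is sharp.
\emph{Linear Algebra and its Applications}, 438(2):708--712, 2013.

\bibitem[Dinur(2007)]{Dinur}
I.~Dinur.
The PCP theorem by gap amplification.
\emph{Journal of the ACM}, 54(3):12, 2007.

\bibitem[H{\aa}stad(1990)]{Hastad}
J.~H{\aa}stad.
Tensor rank is NP-complete.
\emph{Journal of Algorithms}, 11(4):644--654, 1990.

\bibitem[Impagliazzo et~al.(2001)]{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem[Karp(1972)]{Karp}
R.~M.~Karp.
Reducibility among combinatorial problems.
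In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Kruskal(1977)]{Kruskal}
J.~B.~Kruskal.
Three-way arrays: rank and uniqueness of trilinear decompositions, with
application to arithmetic complexity and statistics.
\emph{Linear Algebra and its Applications}, 18(2):95--138, 1977.

\bibitem[Lovitz and Petrov(2023)]{LP}
B.~Lovitz and F.~Petrov.
A generalization of Kruskal's theorem on tensor decomposition.
\emph{Forum of Mathematics, Sigma}, 11:e27, 2023.

\bibitem[Makarychev et~al.(2014)]{MMV}
K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan.
Bilu--Linial stable instances of max cut and minimum multiway cut.
In \emph{Proceedings of SODA}, 2014.

\bibitem[Sivan(2026)]{Sivan}
S.~Sivan.
Polynomial-time tensor decomposition under the Kruskal condition and the
Lovitz--Petrov generalization.
arXiv:2609.13693, 2026.

\bibitem[Swernofsky(2018)]{Swernofsky}
J.~Swernofsky.
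Tensor rank is hard to approximate.
In \emph{Proceedings of APPROX/RANDOM}, 2018.

\bibitem[Valiant and Vazirani(1986)]{VV}
L.~G.~Valiant and V.~V.~Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem[Vavasis(2009)]{Vavasis}
S.~A.~Vavasis.
On the complexity of nonnegative matrix factorization.
\emph{SIAM Journal on Optimization}, 20(3):1364--1377, 2009.

\bibitem[Wang and Yuan(2026a)]{WYa}
H.~Wang and M.~Yuan.
Identifiability of nonnegative tensor decompositions via positive
scattering.
arXiv:2609.11606, 2026.

\bibitem[Wang and Yuan(2026b)]{WYb}
H.~Wang and M.~Yuan.
Structure and exact certification of nonnegative tensor decompositions.
arXiv:2610.32787, 2026.

\end{thebibliography}

\end{document}
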